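# Denoising Score Matching with Learned Features: A Sharp Transition in What a Rank Constraint Retains

Claude

*Autonomous unpublished manuscript*

## Abstract

A low-rank output layer has been proposed as a reason why diffusion models avoid memorization, and the proposal has been analyzed for frozen random features. We analyze the rank-constrained score network with all weights trained under weight decay. The data are $n$ Gaussian samples on a $D$-dimensional subspace of $\mathbb R^d$, with $d\ll n\ll d^2$. For wide networks and ranks $1\ll r\le (n/d)^{o(1)}$, we determine the limiting training error of every global minimizer and the position of its bottleneck. Both undergo a first-order transition. Above a critical weight decay, the bottleneck fills the normal space first, and overfitting requires rank beyond $d-D$. Below it, the whole bottleneck moves into the data subspace and stores training samples. The network then does no better on test data than its skip connection alone. The critical value is the same throughout this range of ranks and is given by a zero-temperature Parisi formula. For ranks up to $D$, we show that memorization sets in at width $p\asymp nr/d$. At fixed width, tightening the bottleneck can therefore make it memorize.

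## 1 Introduction

The empirical denoising objective is minimized by a score that reproduces the training set, and trained diffusion models sometimes do return training images (Carlini et al., 2023). Usually they do not. One candidate explanation is that a narrow bottleneck leaves room for shared structure but not for individual samples.

George and Macris (2026) made this hypothesis precise. Their score consists of a skip connection and a nonlinear term of rank $r$. For data on a $D$-dimensional subspace, the true score needs exactly the $d-D$ normal directions. With enough samples, their trained networks improve until $r=d-D$ and then plateau or overfit. They explain this with frozen random features, under a Gaussian equivalence assumption, and leave learned features open.

We treat learned features at the level of global minimizers, with no equivalence assumption. Each unit of rank has two possible uses. It can represent a normal direction, which costs almost no weight. It can also store one coordinate of every training sample, which lowers the training error more but needs weight of order $\sqrt{n/d}$. We compute the exact price of storage. Comparing the two uses gives the phase diagram.

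### 1.1 Main Findings

Let $a=e^{-t}$, let $\lambda$ be the normalized weight decay, and let $K$ be the constant in (3) below. Put $\lambda_c=a(1-a)K$. The first three findings concern wide networks with ranks in the range of Theorem 1.

- For $\lambda>aK$, the network attains the best test error available at its rank. Excess rank is harmless.
- For $\lambda_c<\lambda<aK$, the first $d-D$ units of rank generalize and further units memorize. This is the behavior described by George and Macris.
- For $\lambda<\lambda_c$, the bottleneck abandons the normal space, even when $n\gg D$ and $r\ll d-D$. Lowering the rank does not move this threshold.
- Memorization needs $pd\gtrsim nr$. For $\lambda<\lambda_c$ it occurs once $pd\gg nr$. A smaller rank thus lowers the width at which the bottleneck memorizes.

## 2 Related Works

**Precise learning curves.** Exact finite-sample asymptotics for denoising score matching are available for random features and kernels (George, Veiga and Macris, 2026; Bonnaire et al., 2025; Latourelle-Vigeant et al., 2026). Cui et al. (2025) treat autoencoders with few hidden units. Here the network is wide, its features are learned, and its output subspace is optimized too.

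**Memorization and architecture.** Buchanan et al. (2025) and Ye et al. (2025) relate memorization to model size. Wu and Cao (2026) prove a transition in training time for a softmax network with more features than samples and no bottleneck. Levine and Weiss (2026) analyze, among other architectures, a linear bottleneck that selects principal components. To our knowledge, a sharp transition in the subspace selected by a trained nonlinear score has not been established before.

**Fitting noise and spin glasses.** For scalar labels, the width scale $n/d$ is known (Bubeck et al., 2020). The weight scale $\sqrt{n/d}$ comes from norm-based generalization bounds (Bartlett, 1996). Montanari and Urbani (2025) study gradient flow at that scale using dynamical mean field theory and a Gaussian surrogate. A denoiser differs because its targets are its own inputs, which leads to the new parameter $\kappa$ in (3).

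We use the ground state formula of Chen and Sen (2017), also obtained by Jagannath and Tobasco (2017), and the near-ground states of Huang and Sellke (2023). Our replacement arguments follow Carmona and Hu (2006) and Montanari and Saeed (2022). Our union bound over bottlenecks is modeled on the uniform concentration idea of Subag (2018).

## 3 Preliminaries

### 3.1 Diffusion Models

Fix $t>0$ and set $a=e^{-t}$, $h=1-a^2$. Data follow $x\sim\mathcal N(0,\mathcal C)$ with $\mathcal C=\mathrm{diag}(I_D,0)$. The noisy input is $y=ax+\sqrt h z$, with independent $z\sim\mathcal N(0,I_d)$.

Given i.i.d. samples $x_1,\dots,x_n$, write
$$\hat{\mathbb E}F=\frac1n\sum_i\mathbb E_zF(x_i,z),\qquad \|F\|_n^2=\hat{\mathbb E}|F|^2,\qquad \|F\|^2=\mathbb E_{x,z}|F|^2 .$$
A score $S$ has errors $\mathcal L_{\rm train}=\|\sqrt hS(y)+z\|_n^2/d$ and $\mathcal L_{\rm test}=\|\sqrt hS(y)+z\|^2/d$.

### 3.2 Score Model: Rank-Constrained Network with Learned Features

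We take
$$S(y)=-y+\frac{f(y)}{\sqrt h},\qquad f(y)=BA\,\varrho(Wy+b)=\sum_{l=1}^p\gamma_l\,\varrho(\langle w_l,y\rangle+b_l).$$
Here $B\in\mathbb R^{d\times r}$ has orthonormal columns and $|w_l|^2+b_l^2\le1$. All of $B,A,W,b$ are trained. Set
$$P=BB^\top,\qquad \theta=\mathrm{tr}(P\mathcal C)/r,\qquad \|f\|_1=\sum_l|\gamma_l|,\qquad \tau=\sqrt{D/n}.$$
Thus $\theta$ is the fraction of the bottleneck that lies in the data subspace.

The estimator $\hat f$ is any global minimizer of $\mathcal L_{\rm train}+2\lambda\tau\|f\|_1/d$, with $\lambda>0$ fixed. For ReLU, rescaling neurons shows that this is ordinary weight decay $(\lambda\tau/d)(\|A\|_F^2+\|W\|_F^2+|b|^2)$ with $W,b$ unconstrained (Neyshabur et al., 2015).

We have $\sqrt hS+z=f-\eta$, where
$$\eta=a\xi+a^2\zeta,\qquad \xi=\mathcal C(\sqrt h\,x-az),\qquad \zeta=-(I-\mathcal C)z. \tag{1}$$
The vector $\zeta$ is a linear function of $y$, whereas $\xi$ is independent of $y$. The true score corresponds to $f=a^2\zeta$. Any fit to $\xi$ is specific to the training samples.

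We report the improvement over the skip connection per unit of rank,
$$G_{\rm train}(f)=\frac dr\big(\mathcal L_{\rm train}(0)-\mathcal L_{\rm train}(f)\big),$$
and define $G_{\rm test}$ likewise. Then $\hat f$ maximizes
$$V(f)=G_{\rm train}(f)-2\lambda\tau\|f\|_1/r. \tag{2}$$

## 4 Theoretical Study

The following assumptions hold throughout.

**Assumption 1 (Activation function).** The function $\varrho$ is 1-Lipschitz and not affine. It is $C^2$ near some $b_0\in(-1,1)$ with $\varrho'(b_0)\ne0$. Both ReLU and tanh qualify.

**Assumption 2 (Scaling).** As $d\to\infty$, the ratio $d/D$ is bounded, $d\ll n\ll d^2$, and $1\le r\le D$. The fraction of excess rank $\theta_d=(1-(d-D)/r)_+$ converges to $\theta_0$.

Let $\chi_j$ be the orthonormal Hermite polynomials. Let $\sigma$ range over the functions $\varrho(\beta\,\cdot+b)$ with $\beta^2+b^2\le1$. Write $\sigma=\sum_j\hat\sigma_j\chi_j$ and $\nu_\sigma(q)=\sum_j a^{2j}\hat\sigma_j^2q^j$. Let $\Phi_\kappa$ be the set of continuous, positive, concave, nonincreasing functions on $[\kappa,1]$. Define
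$$K(\sigma,\kappa)=\frac{\sqrt h}2\inf_{\phi\in\Phi_\kappa}\int_\kappa^1\Big[(\nu_\sigma''+\kappa\nu_\sigma''')\phi+\frac1\phi\Big]dq,\qquad K=\sup_{\sigma,\ 0\le\kappa\le1}K(\sigma,\kappa). \tag{3}$$
Taking $\phi=1$ shows $K<\infty$, and the AM–GM inequality shows $K>0$.

The parameter $\kappa$ is the squared cosine between the input and output weights of a neuron. We call the model *untied* if, for every $\kappa_0>0$,
$$K=\sup_\sigma K(\sigma,0)>\sup_{\sigma,\ \kappa\ge\kappa_0}K(\sigma,\kappa).$$
Finally, put
$$\lambda_c=a(1-a)K,\qquad \mu=(a-\lambda/K)_+,\qquad \theta_*=\begin{cases}1,&\lambda<\lambda_c,\\ \theta_0,&\lambda>\lambda_c.\end{cases}$$

**Theorem 1 (Phase diagram with learned features).** *Suppose that $pd/(nr)\to\infty$, $\log r=o(\log(n/d))$ and $\lambda\neq\lambda_c$. Suppose also that $r\to\infty$ or that the model is untied. Every sequence of global minimizers satisfies the following, in probability.*

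*(i) We have $\theta\to\theta_*$ and $\|\hat f-P(\mu\xi+a^2\zeta)\|_n^2/r\to0$. Moreover,*
$$G_{\rm train}\to(1-\theta_*)a^4+\theta_*\mu(2a-\mu),\qquad \tau\|\hat f\|_1/r\to\theta_*\mu/K .$$

*(ii) Suppose $\lambda>aK$, or suppose $\lambda>\lambda_c$ and $r\le d-D$. Then $G_{\rm test}\to(1-\theta_0)a^4$, the best limit possible at this rank.*

*(iii) In all cases $G_{\rm test}\le(1-\theta_*)a^4+o(1)$. If the model is untied, then*
$$G_{\rm test}\le(1-\theta_*)a^4-\theta_*a^2\mu^2/h+o(1),$$
*and equality holds for some networks with $V(f)\ge V(\hat f)-o(1)$.*

*Proof sketch.* The empirical correlation of one neuron with $\xi$ behaves like a spherical spin glass in its input weights. We show that the external field of this spin glass is useless to a network of small rank whose training error is controlled. Without the field, the ground state yields correlation $K\tau$ per unit of weight. The resulting bound holds for all bottlenecks simultaneously.

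Conversely, we average a large multiple of $n/D$ orthogonal near-ground states. Their correlations with $\xi$ add and their fluctuations cancel. Storing $\mu\xi$ in one direction therefore costs weight $\mu/(K\tau)$ and has net value $\mu^2$. A normal direction has value $a^4$. The two values cross at $\lambda_c$. Full proofs are in Appendix A. ∎

**Proposition 2 (ReLU).** *Let $\varrho$ be ReLU and $t_0=\frac14\log\frac{16}{15}\approx0.016$. For $t>t_0$ the model is untied, and*
$$K=\sqrt{\frac h{2\pi}}\int_0^{a^2}(1-q^2)^{-1/4}\,dq .$$
*For $t<t_0$ we have $K>\sup_\sigma K(\sigma,0)$.*

So at small noise, the cheapest memorizing neurons have partially aligned input and output weights.

The next result allows any $r\le D$, including rank proportional to $d$.

**Theorem 3 (Width threshold).** *The following hold in probability for every sequence of global minimizers.*

*(a) Let $p\ge2r$. Suppose that $pd/(nr)\to0$, or that $\lambda$ exceeds a constant depending only on $t$, $\varrho$ and $\sup d/D$. Then*
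$$\theta\to\theta_0,\qquad \|\hat f-a^2P\zeta\|_n^2/r\to0,\qquad G_{\rm train}\to(1-\theta_0)a^4 .$$

*(b) Suppose that $pd/(nr)\to\infty$ and $\lambda<\lambda_c$, and that $r\to\infty$ or the model is untied. Then $\mu^2>a^4$, and*
$$G_{\rm train}-G_{\rm test}\ge\mu^2-a^4-o(1),\qquad (1-\theta)a^2h+\frac{\|\hat f-P\eta\|_n^2}r\le a^2-\mu^2+o(1).$$

## 5 Discussion

**Strong weight decay: $\lambda>aK$.** Here $\mu=0$, so storage is never worth its price. Both errors fall by $a^4/d$ per unit of rank until $r=d-D$ and are flat afterwards.

**Intermediate weight decay: $\lambda_c<\lambda<aK$.** Storage is profitable, but less so than a normal direction. The network stores samples only after exhausting the normal space. Further rank lowers the training error at rate $\mu(2a-\mu)/d$. In the untied case it raises the test error at rate at least $a^2\mu^2/(hd)$.

**Weak weight decay: $\lambda<\lambda_c$.** The order of preference reverses. For $r\le d-D$, crossing $\lambda_c$ from above makes $\theta$ jump from 0 to 1. The training gain jumps from $a^4$ to $2a^3-a^4$, and the test gain drops from $a^4$ to at most zero. The rank constraint now discards all the directions that the true score needs.

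As $\lambda\downarrow0$, the memorization becomes exact. The denoiser $\hat x=(y+hS)/a$ satisfies $\hat x-x=\sqrt h(f-\eta)/a$. By Theorem 3(b), given a freshly noised copy of $x_i$, it returns $Px_i$ with vanishing relative mean square error.

**Limited width.** The $pd$ encoder weights are shared among $r$ outputs, so a smaller rank leaves more of them for each output. For example, take $D=d/2$, $p=d$, $n=d^{3/2}$ and $\lambda<\lambda_c$. If $\sqrt d\ll r\le d/2$, the bottleneck is asymptotically normal and fits the true score there on the noised training set. If $1\ll r\ll\sqrt d$, a positive fraction of it memorizes. These statements concern the memorized fraction of the bottleneck, not the total amount stored.

## 6 Conclusion, Limitations, and Future Work

With learned features, a rank constraint does not by itself favor shared structure. It forces a choice between shared structure and individual samples. In wide networks, weight decay decides that choice at a computable threshold.

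The results concern global minimizers, Gaussian data and a fixed diffusion time. They do not describe training dynamics or generated samples. The exact threshold is proved for ranks subpolynomial in $n/d$. For larger ranks, Theorem 3 locates the onset of memorization only within a constant factor. In the memorizing phases, we bound the test error of exact minimizers from below only. A matching upper bound and the exact threshold at proportional rank remain open.

# Supplementary Materials

## A Proofs

We first bound the price of storage from below, then construct networks that attain it, and finally deduce the theorems. Constants $C,c$ do not depend on $d$. "With high probability" (w.h.p.) means with probability tending to one. A subspace and its orthogonal projection share a symbol. A *neuron* is a function $\psi(y)=\varrho(\langle w,y\rangle+b)$ with $|w|^2+b^2\le1$.

### A.1 Cited Results and Basic Estimates

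Let $m(\rho)=\sum_{j=2}^Jm_j\rho^j$ with $m_j\ge0$. Let $H$ be the centered Gaussian process on the unit sphere of $\mathbb R^N$ with covariance $m(\langle\omega,\omega'\rangle)$.

**(F1)** (Chen and Sen, 2017, Theorem 1.) In probability and in mean,
$$N^{-1/2}\max H\to \mathrm{GS}(m):=\tfrac12\inf_{\phi\in\Phi_0}\int_0^1(m''\phi+1/\phi).$$
The normalized mean is uniformly Lipschitz in $(\sqrt{m_j})_j$. It therefore converges uniformly over bounded coefficients.

**(F2)** (Huang and Sellke, 2023, Corollary 1.7 and Proposition 2.12.) For each $\delta>0$ there is $c>0$ such that w.h.p. there are $e^{cN}$ points with pairwise inner products in $[-\delta,\delta]$ at which $H\ge(\mathrm{GS}(m)-\delta)\sqrt N$. Also, $H$ is w.h.p. $C_m\sqrt N$-Lipschitz.

**(F3)** (Peccati–Tudor; Nourdin and Peccati, 2012, Theorem 6.2.3.) Consider random vectors whose coordinates lie in fixed Wiener chaoses and whose covariances converge. If each coordinate is asymptotically Gaussian, so is the vector.

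**(F4)** (Talagrand's inequality; Bousquet, 2002.) Let $Z=\sup_F(\hat{\mathbb E}-\mathbb E)F$, over a separable class with $|F|\le M$ and $\mathrm{Var}\,F\le v$. Then
$$\mathbb P(Z\ge\mathbb EZ+u)\le\exp\big(-cnu^2/(v+M\,\mathbb EZ+Mu)\big).$$

We also use the Dudley and Sudakov–Fernique inequalities. By the latter, $\mathbb E\max H\le\sqrt{Nm'(1)}$ for any power series $m$ with nonnegative coefficients.

**Completing the square.** Since $f=Pf$, for every $\alpha\in[0,a]$,
$$rV(f)=\|P(\eta-\alpha\xi)\|_n^2-\|f-P(\eta-\alpha\xi)\|_n^2+2\alpha\hat{\mathbb E}\langle f,\xi\rangle-2\lambda\tau\|f\|_1. \tag{4}$$
The sample covariance $\hat\Sigma$ satisfies $\|\hat\Sigma-\mathcal C\|_{\rm op}\le C\tau$ w.h.p. Hence, uniformly in $P$,
$$\|P(\eta-\alpha\xi)\|_n^2/r=\theta(a-\alpha)^2+(1-\theta)a^4+O(\tau). \tag{5}$$
Always $\theta_d\le\theta\le1$. Since $V(\hat f)\ge V(0)=0$, w.h.p.
$$\|\hat f\|_n^2\le Cr,\qquad \tau\|\hat f\|_1\le Cr. \tag{6}$$

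**Uniform deviations.** For unit $u$, the functions $\mathbb E_z[\psi\psi']$ and $\mathbb E_z[\psi\langle u,\eta\rangle]$ are uniformly subexponential. A $\tau^2$-net of their parameters has log-cardinality at most $Cd\log(1/\tau)$. By Cauchy–Schwarz, discretization costs at most $C(1+\|\hat\Sigma\|_{\rm op})\tau^2$. Bernstein's inequality therefore bounds all their deviations by $\tilde\tau=C\tau\sqrt{\log(1/\tau)}$ w.h.p. So all networks satisfy
$$\big|\|f\|_n^2-\|f\|^2\big|\le\tilde\tau\|f\|_1^2,\qquad r\,|G_{\rm train}-G_{\rm test}|\le\tilde\tau(\|f\|_1^2+2\|f\|_1). \tag{7}$$

**Affine functions are cheap.** Let $e$ be a fixed unit vector and $\delta=\tau^{1/3}$. The two-neuron network
$$\frac{\varrho(b_0+\delta\langle e,y\rangle)-\varrho(b_0)}{\delta\varrho'(b_0)}$$
has weight $O(\tau^{-1/3})$ and differs from $\langle e,y\rangle$ by at most $C\delta\langle e,y\rangle^2$. A constant needs one neuron. Representing $a^2\zeta$ in this way on $\min(r,d-D)$ normal coordinates gives, for $p\ge 2r$,
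$$V(\hat f)\ge(1-\theta_d)a^4-C\tau^{2/3}. \tag{8}$$

**Test gain.** The vector $\bar y=\mathcal Cy+\zeta$ is standard Gaussian. Let $M=\mathbb E[f\bar y^\top]$, so that $M=PM$. Then
$$\|f\|^2\ge\|M\mathcal C\|_F^2+\|M(I-\mathcal C)\|_F^2,\qquad \mathbb E\langle f,\xi\rangle=0,$$
$$\mathbb E\langle f,\zeta\rangle=\langle M(I-\mathcal C),P(I-\mathcal C)\rangle_F,\qquad \mathbb E\langle f,\mathcal Cy\rangle=\langle M\mathcal C,P\mathcal C\rangle_F .$$
Completing the square in the normal block and using Cauchy–Schwarz in the data block gives
$$G_{\rm test}(f)\le(1-\theta)a^4-\frac{(\mathbb E\langle f,\mathcal Cy\rangle)^2}{\theta r^2}, \tag{9}$$
where the last term is zero if $\theta=0$.

### A.2 A Lower Bound on the Price of Storage

Fix $s\in[-1,1]$ and define the centered function
$$\mathsf Hf(x)=\mathbb E_z\langle f(y),\xi+s\,\mathcal Cz\rangle-s\,\mathbb E\langle f(y),\mathcal Cz\rangle .$$
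The case $s\ne0$ is needed only for the test error. Put $K_s=\sup_{\sigma,\kappa}\{K(\sigma,\kappa)+C_0|s|\sqrt\kappa\}$, where $C_0$ is a constant fixed in Step 1 below.

**Proposition 4.** *Suppose $r=\tau^{-o(1)}$ and fix $\varepsilon>0$. W.h.p., every network of rank $r$ and any width satisfies*
$$\hat{\mathbb E}\mathsf Hf\le(K_s+\varepsilon)\tau\|f\|_1+C\tau^{4/5}\|f\|_n .$$

*Proof.* For a unit vector $u$ in the data subspace and a neuron $\psi$, put $\vartheta=(u,w,b)$ and $X_\vartheta=\mathsf H(u\psi)$. With $F(x)=\mathbb E_z\psi(y)$, Gaussian integration by parts gives
$$X_\vartheta=\sqrt h\,\big(\langle u,x\rangle F-\partial_uF\big)+\frac{s\sqrt h}a\big(\partial_uF-\mathbb E\partial_uF\big). \tag{10}$$
Thus $|X_\vartheta|\le C(1+|\langle u,x\rangle|)(1+|\langle w,x\rangle|)$. The definition of $\mathsf H$ and Cauchy–Schwarz give
$$\|X_\vartheta-X_{\vartheta'}\|\le C|\vartheta-\vartheta'|,\qquad \hat{\mathbb E}|X_\vartheta-X_{\vartheta'}|\le C(1+\|\hat\Sigma\|_{\rm op})|\vartheta-\vartheta'|. \tag{11}$$

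Fix an $r$-dimensional subspace $Q$ of the data subspace and a large integer $J$. Let $\Pi$ be the $L^2$ projection onto polynomials of degree at most $J$ in $Qx$ and at most one in $(\mathcal C-Q)x$. Its rank is at most $(r+1)^J(D+1)$. In Steps 1–3, $u$ ranges over $Q$.

**Step 1: The Gaussian supremum.** Let $Y_\vartheta$ be the centered Gaussian process with the covariance of $(1-\Pi)X_\vartheta$. We claim that, for $J$ large and then $d$ large,
$$\mathbb E\sup Y\le(K_s+C\varepsilon)\sqrt D. \tag{12}$$

The function $X_\vartheta$ depends on the direction $\omega$ of $(\mathcal C-Q)w$ and on the $2r+3$ real parameters
$$u,\quad Qw,\quad |(\mathcal C-Q)w|,\quad |(I-\mathcal C)w|,\quad b .$$
Restrict the latter to an $\varepsilon^2$-net. By (11) and Dudley's inequality, this costs $C\varepsilon\sqrt D$. By Gaussian concentration, maximizing over the net costs $C_\varepsilon\sqrt r=o(\sqrt D)$. So we may fix these parameters and maximize only over $\omega$.

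Let $\beta^2=\mathrm{Var}\langle w,y\rangle\le|w|^2$ and $\sigma=\varrho(\beta\,\cdot+b)$. Set
$$\kappa=\langle u,w\rangle^2/\beta^2,\qquad q_0=|Qw|^2/\beta^2,\qquad q_1=|\mathcal Cw|^2/\beta^2 .$$
Then $\kappa\le q_0\le q_1\le1$. If $\beta=0$ or $q_0=q_1$, nothing depends on $\omega$, so we exclude these cases.

Integration by parts gives
$$\mathbb E(\langle u,x\rangle F-\partial_uF)(\langle u,x\rangle F'-\partial_uF')=\mathbb EFF'+\mathbb E\,\partial_uF\,\partial_uF' .$$
By Mehler's formula, the first term of (10) therefore has covariance $m(\langle\omega,\omega'\rangle)$, where
$$m(\rho)=h\,(\nu_\sigma+\kappa\nu_\sigma')\big(q_0+(q_1-q_0)\rho\big)=\sum_jm_j\rho^j. \tag{13}$$
Here $m_j$ is the squared norm of its component of Hermite degree $j$ in $\langle\omega,x\rangle$.

The map $1-\Pi$ preserves the components with $j\ge2$. From the components with $j\le1$, it leaves only terms of total degree above $J$. These have squared norm at most $C\sup_{j\ge J}(1+j)a^{2j}$. By Sudakov–Fernique, the components $j\le1$ and $j>J$ contribute at most $\varepsilon\sqrt D$ when $J$ is large.

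The second term of (10) has covariance $s^2(h/a^2)\kappa\,\nu_\sigma'(q_0+(q_1-q_0)\rho)$, up to a constant. Projection decreases increments, so this term contributes at most $C_0|s|\sqrt{\kappa D}$.

By (F1), the remaining components contribute at most $(\frac12\inf_\phi\int_0^1(m''\phi+1/\phi)+o(1))\sqrt D$. Given $\tilde\phi\in\Phi_\kappa$, take
$$\phi(\rho)=\frac{\tilde\phi(q_0+(q_1-q_0)\rho)}{\sqrt h\,(q_1-q_0)}. \tag{14}$$
The functional becomes the one in (3), integrated over $[q_0,q_1]\subseteq[\kappa,1]$. Its infimum is thus at most $K(\sigma,\kappa)$. This proves (12).

**Step 2: Replacement.** Write $\bar X=(1-\Pi)X$. Conditionally on $Qx$, every $\bar X_\vartheta$ has subgaussian norm at most $R=C_Jr^J(1+|Qx|)^{J+2}$. For $X_\vartheta$ this follows from (10), and for $\Pi X_\vartheta$ from Cauchy–Schwarz in the Hermite basis. Note that $\mathbb ER^3=\tau^{-o(1)}$.

For any deterministic average $\langle\cdot\rangle$ over $\vartheta$ and any $v>0$,
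$$\Big|\mathbb E\log\langle e^{v\bar X}\rangle-\frac{v^2}2\,\mathbb E\big(\langle\bar X^2\rangle-\langle\bar X\rangle^2\big)\Big|\le Cv^3\,\mathbb ER^3. \tag{15}$$
To see this, condition on $Qx$ and expand to second order in $v$. If $vR\le1$, the third derivative at $v'\le v$ is at most $C\langle|\bar X|^3e^{v'\bar X}\rangle\langle e^{-v'\bar X}\rangle$, whose conditional mean is $O(R^3)$. If $vR>1$, the logarithm has conditional mean $O(v^2R^2)$ by Jensen's inequality, as do both Taylor terms. The first-order term has unconditional mean zero.

The same expansion holds for $Y$, with the same second-order term. Take a $\tau^2$-net of parameters. In $v^{-1}\log\sum_\vartheta\exp(v\sum_i\bar X_\vartheta(x_i))$, replace the samples one at a time by independent copies of $Y$. By (11) and (15),
$$\mathbb E\sup_\vartheta\hat{\mathbb E}\bar X_\vartheta\le n^{-1/2}\,\mathbb E\sup Y+\frac{C\tau^2\log(1/\tau)}v+Cv^2\,\mathbb ER^3+C\tau^2 .$$
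With $v=\tau^{2/3}$, the right side is at most $(K_s+C\varepsilon)\tau$.

**Step 3: Networks of small $L^2$ norm.** Put $\delta=\tau^{1/5}$. Let $\mathcal F_Q$ consist of the networks with all $\gamma_l\in Q$, $\|f\|_1\le1$ and $\|f\|\le\delta$. For these, $\mathsf Hf=\sum_l|\gamma_l|X_{\vartheta_l}$ and $\|\mathsf Hf\|\le2\sqrt r\,\delta$.

Expand the centered function $\Pi\mathsf Hf$ in an orthonormal basis. Cauchy–Schwarz gives
$$\mathbb E\sup_{\mathcal F_Q}|\hat{\mathbb E}\Pi\mathsf Hf|\le2\sqrt r\,\delta\sqrt{\mathrm{rank}(\Pi)/n}=o(\tau).$$
With Step 2, this yields $\mathbb E\sup_{\mathcal F_Q}\hat{\mathbb E}\mathsf Hf\le(K_s+C\varepsilon)\tau$.

**Step 4: All bottlenecks at once.** Clip each $X_\vartheta$ to $[-M,M]$, where $M=C_1\log(1/\tau)$. The excess $\Delta_\vartheta=(|X_\vartheta|-M)_+$ satisfies $\mathbb Ee^{c\Delta_\vartheta}\le1+\tau^4$ for large $C_1$. The exponential maximal inequality on a $\tau^2$-net, together with (11), gives
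$$\mathbb E\sup_\vartheta\hat{\mathbb E}\Delta_\vartheta\le C\tau^2\log(1/\tau).$$
Here $u$ ranges over the entire data subspace. So clipping changes all empirical and population means by $o_{\mathbb P}(\tau)$, uniformly in $Q$.

After clipping, the functions $\sum_l|\gamma_l|X_{\vartheta_l}$ are bounded by $M$ and have variance at most $Cr\delta^2$. By (F4), their supremum over $\mathcal F_Q$ exceeds its mean by $\varepsilon\tau$ with probability at most $\exp(-c\varepsilon^2D/(r\delta^2))$.

Orthonormal $r$-frames have a $\tau^2$-net in operator norm of log-cardinality at most $CrD\log(1/\tau)$. Since $r^2\delta^2\log(1/\tau)\to0$, a union bound applies. Moving the output weights of $f$ to the nearest frame preserves $\|f\|$ and $\|f\|_1$. By (11), it changes $\hat{\mathbb E}\mathsf Hf$ by $O(\tau^2)$. Hence w.h.p. $\hat{\mathbb E}\mathsf Hf\le(K_s+C\varepsilon)\tau$ on $\bigcup_Q\mathcal F_Q$.

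For a general network of rank $r$, we have $\mathsf Hf=\mathsf H(\mathcal Cf)$. By homogeneity,
$$\hat{\mathbb E}\mathsf Hf\le(K_s+C\varepsilon)\,\tau\max(\|f\|_1,\|f\|/\delta).$$
Insert $\|f\|\le\|f\|_n+\tilde\tau^{1/2}\|f\|_1$ from (7). Since $\tilde\tau^{1/2}/\delta\to0$, renaming $\varepsilon$ completes the proof. ∎

### A.3 Attaining the Price

Superscripts denote coordinates in this section.

**Lemma 5 (One coordinate).** *Fix $0<K'<K$. There is a bounded subset $\mathcal P$ of a finite-dimensional space of square-integrable functions of $(x^1,z^1)$, all orthogonal to affine functions, with the following property. For every $\varepsilon>0$ there is $L$ such that, for large $d$, one can choose from the data a scalar network $g$ and $\Psi\in\mathcal P$ with*
$$\mathrm{width}(g)\le L/\tau^2+3,\qquad \|g\|_1\le\frac1{K'\tau},\qquad \mathbb E\|g-\xi^1-\Psi\|_n^2\le\varepsilon .$$
*If the model is untied, one can take $\mathcal P=\{0\}$ and also ensure $\|g+ay^1/\sqrt h\|^2\le\varepsilon$.*

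*Proof.* **Step 1: The candidate networks.** Choose $K'<K''<K(\sigma,\kappa)$, with $\kappa=0$ in the untied case. Let $x',y',z'$ denote coordinates $2,\dots,D$. For a unit vector $\omega\in\mathbb R^{D-1}$, put
$$\psi_\omega(y)=\sigma\big(\sqrt\kappa\,y^1+\sqrt{1-\kappa}\,\langle\omega,y'\rangle\big)=\sum_jc_j(y^1)\chi_j(\langle\omega,y'\rangle).$$
The Poincaré inequality gives $\sum_{j\ge1}c_j^2\le1$ pointwise. Let
$$X_j(x^1)=a^j\,\mathbb E_{z^1}[\xi^1c_j(y^1)],\qquad m_j=\mathbb EX_j^2 .$$
These are the coefficients in (13) with $q_0=\kappa$ and $q_1=1$. By (14), $\frac12\inf_\phi\int(m''\phi+1/\phi)=K(\sigma,\kappa)$.

Let $m_{[J]}=\sum_{j=2}^Jm_j\rho^j$. Then $m''-m_{[J]}''\le\epsilon_J$ on $[0,1]$, for some positive $\epsilon_J\to0$. Replacing a test function $\phi$ by $\min(\phi,\epsilon_J^{-1/2})$ shows that $K(\sigma,\kappa)\le\mathrm{GS}(m_{[J]})+\sqrt{\epsilon_J}$. Fix $J$ with $\mathrm{GS}(m_{[J]})>K''$, and let $\mathcal J=\{2\le j\le J:m_j>0\}$.

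Let $N=2\lfloor L/(2\tau^2)\rfloor$. Then $N\to\infty$, and $N=o(D)$ because $n\ll d^2$. For an orthonormal frame $\Omega=(\omega_1,\dots,\omega_N)$, define
$$g_\Omega=\frac1{\tau N}\sum_l(-1)^l\psi_{\omega_l},\qquad \|g_\Omega\|_1=1/\tau .$$
The alternating signs cancel the terms $j=0$. The variables $\langle\omega_l,z'\rangle$ are independent, so $\mathrm{Var}_{z'}\,g_\Omega\le1/(\tau^2N)\le2/L$ for every $x$ and $z^1$. Likewise $\|g_\Omega\|^2\le2/L$. It remains to control
$$\bar g_\Omega=\mathbb E_{z'}g_\Omega=\frac1{\tau N}\sum_{j\ge1}a^jc_j(y^1)\sum_l(-1)^l\chi_j(\langle\omega_l,x'\rangle).$$

We compare it with the targets
$$\Psi_e=\sum_{j\in\mathcal J}e_j\,a^jc_j(y^1)\frac{X_j(x^1)}{\sqrt{m_j}},\qquad e\in\mathcal E=\Big\{|e|_\infty\le C_J,\ \sum_j\sqrt{m_j}\,e_j\ge K''\Big\}.$$
These satisfy $\mathbb E[\Psi_e\xi^1]=\sum_j\sqrt{m_j}\,e_j\ge K''$.

Let $\Theta$ be the product of a $\delta$-net of frames, in operator norm, and a $\delta$-net of $\mathcal E$. Since $ND\le Ln$, we have $\log|\Theta|\le C_{L,\delta}\,n$. Put $\ell(x;\Omega,e)=\mathbb E_{z^1}(\bar g_\Omega-\Psi_e)^2$. We shall prove that, for small $\delta$,
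$$\limsup\ \mathbb E\min_\Theta\frac1n\sum_i\ell(x_i;\Omega,e)\le C/L+C\delta^2. \tag{16}$$

**Step 2: Gaussian features.** Define $\ell^G$ by replacing $\chi_j(\langle\omega,x_i'\rangle)$ with $\langle G_{ij},\omega^{\otimes j}\rangle$, where the $G_{ij}$ are independent standard Gaussian tensors. This preserves covariances. Conditionally on $y^1$, $g_\Omega$ is a normalized sum of independent centered subgaussian variables. So $\ell$, and likewise $\ell^G$, has a uniformly bounded second moment.

Each variable $N^{-1/2}\sum_l(-1)^l\chi_j(\langle\omega_l,x'\rangle)$ lies in the $j$th chaos and is independent of $x^1$. It is asymptotically Gaussian by the classical central limit theorem. In both models, the terms of $\bar g_\Omega$ with $j>J'$ have $L^2$ norm at most $Ca^{J'}$.

Apply (F3) along subsequences on which the covariances and the parameters $e$ converge. For fixed $k$ and $v>0$, we obtain
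$$\sup_{\vartheta_1,\dots,\vartheta_k\in\Theta}\Big|\mathbb Ee^{-v\sum_{i\le k}\ell(\vartheta_i)}-\mathbb Ee^{-v\sum_{i\le k}\ell^G(\vartheta_i)}\Big|\to0 .$$
Thus, uniformly over averages $\langle\cdot\rangle$ on $\Theta$, the $(0,1]$-valued variables $\langle e^{-v\ell}\rangle$ and $\langle e^{-v\ell^G}\rangle$ have asymptotically equal moments. Their logarithms are uniformly integrable, since $0\le-\log\langle e^{-v\ell}\rangle\le v\langle\ell\rangle$. By polynomial approximation, their expected logarithms differ by $o(1)$, uniformly.

The soft minimum $-(nv)^{-1}\log\sum_\Theta e^{-v\sum_i\ell(x_i)}$ is within $C_{L,\delta}/v$ of the minimum. Replacing one sample changes its expectation by $o(1/n)$. Letting $d\to\infty$ and then $v\to\infty$ reduces (16) to the Gaussian model.

**Step 3: Orthogonal near-ground states.** Condition on $(x_i^1)_i$. For $j\in\mathcal J$, let
$$\hat m_j=\frac1n\sum_iX_j(x_i^1)^2,\qquad Z_j=(n\hat m_j)^{-1/2}\sum_iX_j(x_i^1)G_{ij}.$$
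Then $\hat m_j\to m_j$, and the $Z_j$ are independent standard Gaussian tensors. So $H(\omega)=\sum_j\sqrt{m_j}\langle Z_j,\omega^{\otimes j}\rangle$ has covariance function $m_{[J]}$.

Apply (F2) to $H$ and to $-H$. Let $E$ be any subspace of dimension at most $N$. Its unit ball is covered by $e^{o(D)}$ sets of diameter $\delta$. Among the $e^{cD}$ near-ground states, at least $1/\delta$ therefore have their projections onto $E$ in one such set. Their average has squared norm at most $2\delta$, by near-orthogonality. Hence each of them has a projection onto $E$ of norm at most $\sqrt{2\delta}+\delta$.

Projecting one of these points onto $E^\perp$ and normalizing loses energy $O(\sqrt{\delta D})$. Repeat this $N$ times, alternating between $H$ and $-H$, with $E$ the span of the earlier choices. Then round to the net. For small $\delta$, we obtain w.h.p. a frame in the net, depending only on the $Z_j$, with
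$$(-1)^lH(\omega_l)\ge K''\sqrt D\quad\text{for all } l .$$

Put $T_j=N^{-1}\sum_l(-1)^l\omega_l^{\otimes j}$, so that $|T_j|^2=1/N$, and put $e_j=\langle Z_j,T_j\rangle/\sqrt D$. Since $\max_\omega|\langle Z_j,\omega^{\otimes j}\rangle|\le C_J\sqrt D$ w.h.p., we have $e\in\mathcal E$.

For $j\in\mathcal J$, decompose
$$G_{ij}=X_j(x_i^1)Z_j/\sqrt{n\hat m_j}+G_{ij}^\perp,$$
and set $G_{ij}^\perp=G_{ij}$ for other $j$. The tensors $G^\perp$ are independent of the $Z_j$, and hence of the frame. At sample $i$, the Gaussian version of $\bar g_\Omega$ equals
$$\sum_{j\in\mathcal J}e_j\,a^jc_j(y^1)\frac{X_j(x_i^1)}{\sqrt{\hat m_j}}+\frac1\tau\sum_{j\ge1}a^jc_j(y^1)\langle G_{ij}^\perp,T_j\rangle .$$
The first sum is $\Psi_e+o_{\mathbb P}(1)$ in empirical norm. The second has conditional mean square at most $1/(\tau^2N)\le2/L$. Rounding $e$ costs $C\delta^2$. The exceptional event contributes $o(1)$, because the minimum is at most the loss at a fixed parameter, which has bounded second moment. This proves (16).

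**Step 4: Normalization.** Take a minimizer $(\Omega,e)$ in (16). The pair $(\xi^1,y^1)$ is an orthonormal basis of the linear functions of $(x^1,z^1)$. Hence
$$\Psi_e/\mathbb E[\Psi_e\xi^1]=\xi^1+\alpha_0+\alpha_1y^1+\Psi,$$
with $\alpha_0,\alpha_1$ bounded and $\Psi$ orthogonal to affine functions. Let $\mathcal P$ be the set of these $\Psi$ for $e\in\mathcal E$. It does not depend on $L$ or $\delta$.

Let $g$ be $g_\Omega/\mathbb E[\Psi_e\xi^1]$ minus the network of Section A.1 for $\alpha_0+\alpha_1y^1$. The correction has weight $o(1/\tau)$. Taking $L$ large and $\delta$ small proves the first claim.

If $\kappa=0$, the $c_j$ are constants and $\Psi_e$ is a multiple of $x^1$. The normalized target is then $x^1/\sqrt h=\xi^1+ay^1/\sqrt h$. So $\Psi=0$, and the last claim follows from $\|g_\Omega\|^2\le2/L$. ∎

**Proposition 6.** *Suppose that $pd/(nr)\to\infty$, and that $r\to\infty$ or the model is untied. For each $\bar\theta\in\{\theta_0,1\}$ there are networks with*
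$$V(f)\ge\bar\theta\mu^2+(1-\bar\theta)a^4-o_{\mathbb P}(1).$$
*In the untied case they also satisfy $G_{\rm test}(f)\to(1-\bar\theta)a^4-\bar\theta a^2\mu^2/h$.*

*Proof.* Fix $K'<K$ and $\varepsilon>0$. We first remove the nonlinear term $\Psi$ by averaging over output directions.

Take a block of $k$ data coordinates. Let $U$ be a union of $k$ orthonormal bases of its span, with
$$\sum_{u,u'\in U}|\langle u,u'\rangle|^3\le Ck^{5/2}.$$
Independent uniformly random bases satisfy this in expectation, so such a $U$ exists. By rotational invariance, Lemma 5 with accuracy $\varepsilon'$ supplies $g_u$ and $\Psi_u$ for each $u\in U$.

Put $g=k^{-1}\sum_uu\,g_u$. Then $\|g\|_1\le k/(K'\tau)$, and $k^{-1}\sum_uu\langle u,\xi\rangle=\xi_{\rm block}$.

The pairs $(\langle u,x\rangle,\langle u,z\rangle)$ and $(\langle u',x\rangle,\langle u',z\rangle)$ have correlation $\langle u,u'\rangle$. The functions $\Psi_u$ contain only Hermite degrees at least two. Mehler's formula therefore gives $|\mathbb E\Psi_u\Psi_{u'}|\le C\langle u,u'\rangle^2$, and so
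$$\Big\|k^{-1}\sum_uu\,\Psi_u\Big\|^2\le C\sqrt k .$$
The same bound holds for the expected squared empirical norm, up to $o(1)$, even though $\Psi_u$ depends on the data. Indeed, only finitely many basis functions occur, with bounded coefficients, and their empirical Gram matrix converges in $L^1$. Consequently
$$\mathbb E\|g-\xi_{\rm block}\|_n^2\le C\sqrt k+2k^2\varepsilon'+o(1)\le\varepsilon k,$$
on choosing $k$ large and then $\varepsilon'$ small. In the untied case, take $k=1$.

Let the bottleneck consist of $r'$ data coordinates and $r-r'$ normal coordinates, where $r'=\theta_dr$ or $r'=r$. Use $\mu g$ on each block of data coordinates and zero on the fewer than $k$ leftover coordinates. On the normal coordinates, use the network of Section A.1 for $a^2\zeta$. The total width is $O(r/\tau^2)$, which is at most $p$ for large $d$. We obtain
$$V(f)\ge\bar\theta\big[\mu(2a-\mu)-2\lambda\mu/K'\big]+(1-\bar\theta)a^4-O_{\mathbb P}(\sqrt\varepsilon).$$
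The bracket tends to $\mu^2$ as $K'\uparrow K$. In the untied case, each data coordinate of $f$ is within $\sqrt\varepsilon$ of the corresponding coordinate of $-a\mu y/\sqrt h$ in population norm. This gives the stated test gain. Finally, let $\varepsilon\downarrow0$ and $K'\uparrow K$ sufficiently slowly. ∎

### A.4 Proof of Theorem 1

Let $\alpha\in[0,a]$. Combine (4)–(6) with Proposition 4 at $s=0$. W.h.p.,
$$V(\hat f)\le\theta(a-\alpha)^2+(1-\theta)a^4-\frac{\|\hat f-P(\eta-\alpha\xi)\|_n^2}r-2\big(\lambda-\alpha(K+\varepsilon)\big)\frac{\tau\|\hat f\|_1}r+C\tau^{4/5}. \tag{17}$$

**Part (i).** Take $\alpha=\min(a,\lambda/(K+\varepsilon))$ and let $\varepsilon\downarrow0$. Comparison with Proposition 6 gives
$$(\theta_*-\theta)(\mu^2-a^4)+\frac{\|\hat f-P(\mu\xi+a^2\zeta)\|_n^2}r\le o_{\mathbb P}(1).$$
The factor $\mu^2-a^4$ is positive for $\lambda<\lambda_c$ and negative for $\lambda>\lambda_c$. Since $\theta_d\le\theta\le1$, the first term is at least $-o(1)$. Both terms therefore vanish.

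The limit of $G_{\rm train}$ follows by substitution. Also $V(\hat f)\to\theta_*\mu^2+(1-\theta_*)a^4$. By (2),
$$2\lambda\tau\|\hat f\|_1/r\to2\theta_*\mu(a-\mu)=2\lambda\theta_*\mu/K .$$

**Part (ii).** Take $\alpha=a$ in the first case and $\alpha=a-a^2$ in the second. For small $\varepsilon$ we have $\lambda>\alpha(K+\varepsilon)$. In both cases, (17) gives
$$V(\hat f)\le(1-\theta_d)a^4-c\tau\|\hat f\|_1/r+C\tau^{4/5}.$$
By (8), $\|\hat f\|_1\le Cr\tau^{-1/3}$. By (7), $|G_{\rm train}-G_{\rm test}|\le Cr\tilde\tau\tau^{-2/3}\to0$. Since $\theta_*\mu=0$ here, part (i) gives the limit. Its optimality follows from (9).

**Part (iii).** The first bound is (9). For the second, assume that the model is untied and $\theta_*>0$. Part (i) gives
$$\frac{\hat{\mathbb E}\langle\hat f,\xi\rangle}r\to\theta_*\mu,\qquad \frac{\hat{\mathbb E}\langle\hat f,\mathcal Cz\rangle}r\to-a\theta_*\mu .$$
For each fixed $s$, Proposition 4 and the limit of $\tau\|\hat f\|_1/r$ then give
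$$s\,(\hat{\mathbb E}-\mathbb E)\langle\hat f,\mathcal Cz\rangle/r\le(K_s-K)\theta_*\mu/K+o_{\mathbb P}(1).$$

Because the model is untied, $K_s-K=o(|s|)$ as $s\to0$. Using both signs of $s$, we conclude that $\mathbb E\langle\hat f,\mathcal Cz\rangle/r\to-a\theta_*\mu$.

Finally, $\mathcal Cz=\sqrt h\,\mathcal Cy-a\xi$ and $\xi$ is independent of $y$. Hence $\mathbb E\langle\hat f,\mathcal Cy\rangle/r\to-a\theta_*\mu/\sqrt h$. Substituting in (9) proves the bound. Proposition 6 supplies networks that attain it. ∎

### A.5 Proof of Proposition 2

Let $g(q)^2=a^4(2\pi)^{-1}(1-a^4q^2)^{-1/2}$. For $\sigma=(\beta\,\cdot+b)_+$ with $\beta\ne0$, differentiating the Gaussian correlation twice gives
$$\nu_\sigma''=\beta^2g^2e^{-v},\qquad v=\frac{b^2}{\beta^2(1+a^2q)} .$$
Since $-v'\le v$, $g'\ge0$ and $(1+v)e^{-v}\le1$,
$$\nu_\sigma''+\kappa\nu_\sigma'''\le g^2e^{-v}(1+2\kappa g'/g+v)\le g^2+2\kappa gg'.$$
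Equality holds for $(\beta,b)=(1,0)$. So $\sigma=\varrho$ is optimal for every $\kappa$.

The function $1/g$ is concave and nonincreasing. Using it in (3) for the upper bound, and AM–GM for the lower bound, gives
$$\int_\kappa^1\sqrt{g^2+2\kappa gg'}\ \le\ \frac{K(\varrho,\kappa)}{\sqrt h}\ \le\ \int_\kappa^1(g+\kappa g')\ \le\ \int_0^1g-\kappa\big(2g(0)-g(1)\big).$$
At $\kappa=0$, all terms equal $\int_0^1g$. Moreover, $g(1)<2g(0)$ exactly when $a^4<15/16$, that is, when $t>t_0$. This proves the first claim.

For $t<t_0$, the left side has derivative $g(1)-2g(0)>0$ at $\kappa=0$. This proves the second. ∎

### A.6 Proof of Theorem 3

**Part (a).** It suffices to show that
$$a\,\hat{\mathbb E}\langle\hat f,\xi\rangle\le\lambda\tau\|\hat f\|_1+o_{\mathbb P}(r). \tag{18}$$
Indeed, (4) and (5) with $\alpha=a$, together with (8), then give
$$(\theta-\theta_d)a^4+\|\hat f-a^2P\zeta\|_n^2/r\le o_{\mathbb P}(1),$$
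which implies all three claims.

Draw one noise vector per sample, producing pairs $(y_i,\xi_i)$. Put
$$Z(f)=\frac1n\sum_i\langle f(y_i),\xi_i\rangle,\qquad \|f\|_*^2=\frac1n\sum_i|f(y_i)|^2 .$$
Conditionally on the $y_i$, the process $Z$ is centered Gaussian, with variance at most $\|f\|_*^2/n$. For single neurons $u\psi$ with parameter $\vartheta$, Dudley's inequality gives
$$\mathbb E\sup_\vartheta|Z_\vartheta|\le C\tau,\qquad \mathbb E\sup_{|\vartheta-\vartheta'|\le\delta}|Z_\vartheta-Z_{\vartheta'}|\le C\sqrt\delta\,\tau. \tag{19}$$

*Large $\lambda$.* Gaussian concentration gives $\mathbb E(\sup_\vartheta Z_\vartheta-C'\tau)_+=o(\tau)$ for some $C'$ that does not depend on $\lambda$. By Jensen's inequality, the same holds after averaging over the noise. So w.h.p. $\hat{\mathbb E}\langle f,\xi\rangle\le2C'\tau\|f\|_1$ for all $f$. This proves (18) when $\lambda\ge2aC'$.

*Small width.* Suppose $pd=o(nr)$. By (6), we may restrict to networks with $\|f\|_1\le Cr/\tau$. Partition them into at most $(C/\delta)^{p(2d+2)}$ cells. Within a cell, each $\vartheta_l$ varies by at most $\delta$, and the vector $(|\gamma_l|)_l$ varies by at most $\delta r/\tau$ in $\ell^1$. By (19), the largest oscillation of $Z$ on a cell has expectation at most $C\sqrt\delta\,r$.

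In the closure of each cell, choose a network minimizing $\|\cdot\|_*$. This choice depends only on the $y_i$. Each chosen network therefore satisfies $\mathbb E\exp(\varepsilon nZ(f)-\varepsilon^2n\|f\|_*^2/2)\le1$. The exponential maximal inequality gives
$$\mathbb E\sup_f\Big[Z(f)-\frac\varepsilon2\|f\|_*^2\Big]\le C\sqrt\delta\,r+\frac{Cpd\log(C/\delta)}{\varepsilon n}=C\sqrt\delta\,r+o(r).$$
By Jensen's inequality, the same bound holds for $\sup_f[\hat{\mathbb E}\langle f,\xi\rangle-\varepsilon\|f\|_n^2/2]$, which is nonnegative. Apply Markov's inequality and (6), then let $\delta,\varepsilon\downarrow0$. This gives $\hat{\mathbb E}\langle\hat f,\xi\rangle\le o_{\mathbb P}(r)$ and proves (18).

**Part (b).** Proposition 6 holds for all $r\le D$. With $\bar\theta=1$, it gives
$$G_{\rm train}(\hat f)\ge V(\hat f)\ge\mu^2-o_{\mathbb P}(1).$$
By (9), $G_{\rm test}(\hat f)\le a^4$, which proves the first inequality. By (4) and (5) with $\alpha=0$,
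$$G_{\rm train}(\hat f)=a^2-(1-\theta)a^2h-\|\hat f-P\eta\|_n^2/r+o_{\mathbb P}(1),$$
which proves the second. ∎
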